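# Polynomial-time estimation for generalized partially linear single-index models with non-monotone links and log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the index of a generalized partially linear single-index model can be found in polynomial time when the link is unknown and not monotone, and the covariates have no symmetry. The $d$ index covariates may follow any well-conditioned log-concave law, up to a bounded change of density. The linear covariates are bounded, have fixed dimension and satisfy an overlap condition. The response may come from a continuous exponential family or a count family such as the Poisson. It may also be logistic, if the linear covariates are independent of the index covariates and the linear component takes infinitely many values. The link is fixed and bounded, with a bounded Lipschitz derivative. Suppose that it takes some value at exactly $\kappa$ points, all in the bulk of the index distribution, and stays away from that value elsewhere. We construct a polynomial-time estimator that needs no pilot and attains the minimax rate $\sqrt{d/n}$ once $n$ exceeds $d^\kappa$ times a power of $\log n$. For a fixed distribution it is semiparametrically efficient. A link with a single highest peak has $\kappa=1$, however often it oscillates. For every $\kappa$ we give a link for which statistical query algorithms need $d^{\kappa-o(1)}$ observations, even with Gaussian covariates. The main tool is a dimension-free inequality for polynomials that are small on parallel hyperplanes.

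**Keywords:** computational complexity; generalized linear model; log-concave distribution; optimal transport; polynomial splines; single-index model

## 1. Introduction

The generalized partially linear single-index model (GPLSIM) of Carroll et al. [4] extends the generalized linear model by passing one linear combination of the covariates through an unknown link. It is meant for problems with too many covariates for multivariate smoothing. In fixed dimension its theory is well developed. Local likelihood started from a root-$n$ pilot is treated in [4], and penalized splines in [25]. Wang and Cao [23] study the maximizer of a spline quasi-likelihood with a growing number of knots and establish its efficiency.

The theory in [23] concerns a global maximizer of a criterion that is not concave in the index. What is computed there is Fisher scoring, started from the best of a few hundred random directions. With $d$ covariates, a random direction falls within a small fixed angle of the truth with probability exponentially small in $d$. So it remains to ask whether any method is both provably fast and statistically optimal, and how many observations it needs.

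Earlier answers restrict the dimension, the link or the design. Average derivative and minimum average variance methods [12, 24] start from a $d$-dimensional smoother. Inverse regression [6, 16, 17] assumes that the conditional mean of the covariates given the index is linear. For monotone links, the algorithms of [14, 15] predict well under any bounded design. For general links, Damian et al. [8] determine the sample size that fast algorithms need under Gaussian covariates, and Joshi et al. [13] extend that theory to spherically symmetric covariates. Both rely on rotation invariance. Diakonikolas, Kane and Ma [9] learn multi-index models robustly under log-concave laws, with guarantees on prediction error. We know of no result that recovers the index of an oscillating link at the optimal rate, in polynomial time and from nearly $d$ observations, under a general log-concave design.

In this paper we give such a result, as the first case of a general one. Suppose that the link takes some value at exactly $\kappa$ points in the bulk of the index distribution, and stays away from it elsewhere. Then $d^\kappa$ observations, up to logarithms, suffice for the rate $\sqrt{d/n}$ in polynomial time. The behavior of the link at its other levels does not affect the exponent. The link is fixed and has a Lipschitz derivative, and the design is a bounded perturbation of a log-concave one. The response must be informative enough to isolate a level of the link. Normal, gamma and Poisson responses are. Logistic responses are when the linear component is continuous and independent of the index covariates.

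We also show that the exponent $\kappa$ cannot be lowered for statistical query algorithms, and that the restriction on binary responses cannot simply be dropped. Under Gaussian designs [8] gives finer, link-by-link exponents. Our contribution is a bound that needs no symmetry.

The method weights the observations so that they concentrate near $\kappa$ parallel hyperplanes, and finds the polynomial of degree $\kappa$ that is smallest under these weights. Weighting by a function of the response is familiar from [5, 8, 20]. Taking the direction of least variance in a slice goes back to [6, 16], and describing a union of hyperplanes by a vanishing polynomial to [22].

Two steps are new. First, under every log-concave law the small polynomial is essentially unique, with constants free of the dimension. We prove this with the transport interpolation of [7, 19]. Second, that polynomial can serve as a new response which has a level with at most $\kappa/2$ effective points. Repeating the step leads to a linear polynomial, whose gradient is the index.

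Section 2 describes the model and Section 3 the estimator. Section 4 states the results. Section 5 discusses computation, Section 6 gives examples, and Section 7 concludes. The conditions and all proofs are in the Appendix.

## 2. Generalized partially linear single-index models

Let $Y$ be the response, $\mathbf X\in R^d$ with $d\ge2$, and $\mathbf Z\in R^{d_2}$. Given the covariates, $Y$ has density
$$\exp\{y\xi-\mathcal B(\xi)+\mathcal C(y)\}\tag{2.1}$$
and mean $\mu(m_0)$, where $\mu$ is a known increasing function and
$$m_0=\eta_0(U)+\beta_0^\top\mathbf Z,\qquad U=\alpha_0^\top\mathbf X,\qquad\|\alpha_0\|=1.\tag{2.2}$$
The word *link* always refers to the unknown function $\eta_0$. Write $\xi(m)$ for the natural parameter at predictor $m$, and put
$$\ell(m,y)=y\xi(m)-\mathcal B\{\xi(m)\},\qquad\rho(m)=\mu'(m)^2/\mathcal B''\{\xi(m)\}.$$
The index is identified only up to sign, so we use $\operatorname{dist}(\alpha,\alpha_0)=\min_\pm\|\alpha\pm\alpha_0\|$.

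We observe $n$ independent copies of $(Y,\mathbf X,\mathbf Z)$. The dimension $d$, the vector $\alpha_0$ and the covariate law may change with $n$. The family (2.1), $\mu$, $\eta_0$, $\beta_0$ and $d_2$ are fixed.

Let $\mathcal U$ be an interval containing the values of $U$. We say that $t_*$ is a *level of multiplicity $\kappa\ge1$* if the set $S_*=\{u\in\mathcal U:\eta_0(u)=t_*\}$ has exactly $\kappa$ points and
$$\inf\{|\eta_0(u)-t_*|:u\in\mathcal U,\ \operatorname{dist}(u,S_*)\ge s\}>0\quad\text{for every }s>0.\tag{2.3}$$
Neither $t_*$ nor $\kappa$ is assumed known. The estimator uses only a fixed upper bound $\bar\kappa\ge\kappa$, and a bound $L$ on $\eta_0$, its first two derivatives and $\|\beta_0\|_1$.

## 3. Estimation method

Each step below uses a new batch of $n_1=\lfloor n/\log n\rfloor$ observations, except the very last, which uses all that remain. We write $P_n$ for the average over the current batch.

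### 3.1. Starting values

Given weights $W_i$ and an integer $j\ge1$, let $\widehat q[W,j]$ minimize
$$P_n\{Wq(\mathbf X)^2\}\quad\text{over polynomials }q\text{ of degree at most }j\text{ with }P_n\{q(\mathbf X)^2\}=1.\tag{3.1}$$
This is a generalized eigenvector problem. We call $j$ the *order* of the solution, and omit the solution if the Gram matrix is singular.

Let $w_1,w_2,\ldots$ list the rational linear combinations of indicators of bounded boxes in $(y,\mathbf z)$ with rational endpoints. Let $(\tau_1,h_1),(\tau_2,h_2),\ldots$ list the rational pairs with $h_k>0$. Put $\Lambda(x)=(1-|x|)_+$ and $K=\lceil\log n\rceil$. We grow a tree of polynomials, with one batch for each generation.

1. The first generation consists of $\widehat q[w_k(Y,\mathbf Z),j]$ for $k\le K$ and $j\le\bar\kappa$.
2. A polynomial $q$ of order $j\ge2$ has the children $\widehat q[\Lambda\{(q(\mathbf X)-\tau_k)/h_k\},j']$ for $k\le K$ and $j'\le j/2$.

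There are at most $1+\log_2\bar\kappa$ generations. Let $\mathcal A_0$ consist of the first coordinate vector and the normalized nonzero gradients of all polynomials of order one in the tree.

### 3.2. Spline fit

Let $h=n^{-1/5}$ and $R=\log^2n$, and let $B$ be the centered quadratic cardinal B-spline. Let $\mathcal H_n$ consist of the splines $\sum_k\gamma_kB(u/h-k)$ with $\gamma_k=0$ for $|k|h>R$ and, for all $k$,
$$|\gamma_k|\le L,\qquad|\gamma_{k+1}-\gamma_k|\le2Lh,\qquad|\gamma_{k+1}-2\gamma_k+\gamma_{k-1}|\le2Lh^2.$$
Such splines satisfy $|\eta|\le L$ and $|\eta'|,|\eta''|\le2L$. Given a finite list $\mathcal A$ of unit vectors, let $(\bar\alpha,\bar\beta,\bar\eta)$ maximize
$$P_n\,\ell\{\eta(\alpha^\top\mathbf X)+\beta^\top\mathbf Z,\,Y\}\quad\text{over }\alpha\in\mathcal A,\ \|\beta\|_1\le L,\ \eta\in\mathcal H_n.\tag{3.2}$$
Write $\bar U=\bar\alpha^\top\mathbf X$ and $\bar m=\bar\eta(\bar U)+\bar\beta^\top\mathbf Z$.

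### 3.3. Fisher scoring

Let the columns of $\mathbf J$ be an orthonormal basis of $\bar\alpha^\perp$, and put
$$\mathbf G=\begin{pmatrix}\bar\eta'(\bar U)\mathbf J^\top\mathbf X\\ \mathbf Z\end{pmatrix},\qquad e=\frac{Y-\mu(\bar m)}{\mu'(\bar m)}.$$
Divide the line into cells of length $n^{-1/2}$ covering $[-R,R]$, and two unbounded cells. Regress $e$ on $\mathbf G$ and on the indicators of the cells of $\bar U$, by least squares with weights $\rho(\bar m)$. Let $\widehat\Delta=(\widehat{\mathbf v},\widehat{\mathbf b})$ be the coefficient of $\mathbf G$. The updated values are
$$\alpha^+=\frac{\bar\alpha+\mathbf J\widehat{\mathbf v}}{\|\bar\alpha+\mathbf J\widehat{\mathbf v}\|},\qquad\beta^+=\bar\beta+\widehat{\mathbf b}.\tag{3.3}$$

A *round* is a fit (3.2) followed by an update (3.3). The first round uses $\mathcal A_0$. Each later round uses the single vector $\alpha^+$ from the round before. We run $T+1$ rounds, where $T=\lceil6\log\log n\rceil$, and call the last update $(\widehat\alpha,\widehat\beta)$. That update is based on $n\{1-o(1)\}$ observations.

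## 4. Asymptotic properties of the estimators

Conditions (C1)–(C5) are stated in Appendix A.1. The first two theorems also assume that
$$n\ge d^{\kappa}(\log n)^{2\kappa+18}.\tag{4.1}$$
We have not tried to optimize the power of the logarithm.

### 4.1. The starting values

**Theorem 1.** *Under (C1)–(C5) and (4.1), the list $\mathcal A_0$ has $O\{(\log n)^{1+\log_2\bar\kappa}\}$ elements, and*
$$\min_{\alpha\in\mathcal A_0}\operatorname{dist}(\alpha,\alpha_0)\to0\quad\text{in probability}.$$

### 4.2. Estimation of the parametric components

Let the columns of $\mathbf J_0$ be an orthonormal basis of $\alpha_0^\perp$. Let $\mathbf R=\operatorname{diag}(\mathbf J_0,\mathbf I_{d_2})$, and define
$$\mathbf G_0=\begin{pmatrix}\eta_0'(U)\mathbf J_0^\top\mathbf X\\ \mathbf Z\end{pmatrix},\quad\mathbf G_*=\mathbf G_0-\frac{E\{\rho(m_0)\mathbf G_0\mid U\}}{E\{\rho(m_0)\mid U\}},\quad\mathbf D=E\{\rho(m_0)\mathbf G_*\mathbf G_*^\top\}.$$
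The matrix $\mathbf D$ is the efficient information of [4, 23], written in the basis $\mathbf J_0$.

**Theorem 2.** *Assume (C1)–(C5) and (4.1).*

(i) *We have $\operatorname{dist}(\widehat\alpha,\alpha_0)+\|\widehat\beta-\beta_0\|=O_P(\sqrt{d/n})$.*

(ii) *If the law of $(Y,\mathbf X,\mathbf Z)$ does not depend on $n$, and the sign of $\widehat\alpha$ is chosen so that $\widehat\alpha^\top\alpha_0\ge0$, then*
$$\sqrt n\begin{pmatrix}\widehat\alpha-\alpha_0\\ \widehat\beta-\beta_0\end{pmatrix}\to N(\mathbf 0,\mathbf R\mathbf D^{-1}\mathbf R^\top).$$

The rate in (i) is minimax even when $\eta_0$ and $\beta_0$ are known. Indeed, with Gaussian $\mathbf X$ the Kullback–Leibler divergence between two indices is at most a constant times $n\|\alpha-\alpha'\|^2$, and the usual Fano argument applies. So for $\kappa=1$, polynomial time costs only logarithmic factors in the required sample size.

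### 4.3. Optimality of the exponent

We use the statistical query model of [11]. An algorithm adaptively submits functions $\psi(Y,\mathbf X,\mathbf Z)$ with values in $[0,1]$. An oracle returns $p=E\psi$ with an error of at most $\max[1/n,\{p(1-p)/n\}^{1/2}]$, the accuracy that $n$ observations would give.

Let $\mathbf X\sim N(\mathbf 0,\mathbf I_d)$, let $\mathbf Z$ be independent of $\mathbf X$, let $\beta_0=\mathbf 0$, and draw $\alpha_0$ uniformly from the sphere. Call a link *$k$-hard* if the following holds for every $\epsilon\in(0,1)$ and $n\le d^{k/2-\epsilon}$. There is a valid oracle against which any algorithm making at most $\exp(d^{\epsilon/k})$ queries returns a unit vector $\widehat\alpha$ with $\widehat\alpha^\top\alpha_0\to0$ in probability as $d\to\infty$.

**Theorem 3.** (i) *For every family satisfying (C4) and every $\kappa$, there is a $2\kappa$-hard link satisfying (C2) whose maximum is a level of multiplicity $\kappa$.*

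(ii) *In the logistic model, for every $k$ there is a $k$-hard link satisfying (C2) whose maximum is a level of multiplicity one.*

Part (i) shows that the exponent in (4.1) is optimal over the class of links, within this model of computation. Part (ii) shows that no exponent suffices for binary responses with no linear component. By Theorem 2, the same links need only nearly $d$ observations once an independent continuous covariate enters the linear component with a nonzero coefficient.

## 5. Computational algorithm

Each problem (3.1) takes $O(nd^{2\bar\kappa})$ arithmetic operations, and their number is a power of $\log n$. For each $\alpha$, (3.2) is a concave maximization over a polytope of dimension $O(n^{1/5}\log^2n)$. Solving it to accuracy $1/n$ is enough. The update (3.3) is a weighted least squares fit. The total time is therefore polynomial in $n$ and $d$.

The list $w_1,w_2,\ldots$ serves to reach any level of the link. For the highest level, much simpler weights suffice.

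**Proposition 1.** *Suppose that $t_*$ is the maximum of $\eta_0$ on $\mathcal U$ and that the support of $Y$ is unbounded above. Then Theorems 1 and 2 hold without (C5) when $w_k(y,\mathbf z)=1\{y>k\}$.*

For a link with a single highest peak, the starting value is thus the direction in which the observations with the largest responses lie closest to a hyperplane.

## 6. Examples

*Designs.* After centering and scaling, (C1) covers the uniform law on a ball, a cube or a simplex. It covers independent log-concave coordinates, skewed or not. A binary $Z$ may depend on $\mathbf X$ arbitrarily, provided that its propensity score stays away from zero and one.

*Multiplicity one.* A strictly monotone link has $\kappa=1$. So does a link with a unique, well-separated maximizer or minimizer in the bulk of the index. This includes a sine curve observed over less than a period, as in the simulations of [4, 23].

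*Compact index range.* Suppose that $\mathcal U$ is compact and the density of $U$ is bounded below on it. Then (C3) holds for every nonconstant link satisfying (C2). The number of solutions of $\eta_0(u)=t$ integrates over $t$ to the total variation of $\eta_0$. Hence one may take $\kappa$ no larger than the total variation divided by the length of the range.

*Tied peaks.* The link $u^2e^{-u^2}$ has two highest peaks, at $\pm1$. With Gaussian covariates, statistical query algorithms need about $d^2$ observations for it [8]. Theorem 2 attains this exponent under every design in (C1) whose index density is bounded below on a neighborhood of $[-1,1]$.

## 7. Conclusions and discussions

Under log-concave designs, the index of a GPLSIM can be estimated at the optimal rate in polynomial time. The required sample size is governed by the level that the link attains least often, and the resulting exponent is sharp for statistical query algorithms.

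Several limitations should be noted. The theorems are asymptotic for a fixed link. How large $n$ must be depends on the link, on the noise, and on how nearly the peaks are tied, and we give no explicit bound on this dependence. The lower bound holds in a restricted model of computation, and for the worst link of each multiplicity. Finding the exact exponent of a given link under a given asymmetric design remains open.

## Appendix

### A.1. Assumptions

The constants $C_0$ and $L$ are fixed.

**(C1)** The law of $(\mathbf X,\mathbf Z)$ has a density between $1/C_0$ and $C_0$ with respect to $\pi\otimes\nu$. Here $\pi$ is a log-concave density on $R^d$ with mean zero and covariance eigenvalues in $[1/C_0,C_0]$. The law $\nu$ is fixed, is supported in $[-1,1]^{d_2}$, and has a nonsingular covariance matrix.

**(C2)** $|\eta_0|\le L$, $|\eta_0'|\le L$, $\eta_0'$ is $L$-Lipschitz, and $\|\beta_0\|_1\le L$.

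**(C3)** There are fixed intervals $I\subset\mathcal U$, with $I$ compact, such that $U\in\mathcal U$ almost surely and the density of $U$ under $\pi$ is at least $1/C_0$ on $I$. The link has a level $t_*$ of multiplicity $\kappa\le\bar\kappa$, and $S_*$ lies in the interior of $I$.

**(C4)** On $[-2L,2L]$, the function $\xi(m)$ is twice continuously differentiable, has a positive derivative, and takes values in the interior of the natural parameter space. On this interval $\ell(m,y)$ is concave in $m$.

**(C5)** One of the following holds.

(a) The support of $Y$ has a finite accumulation point or contains all large integers.

(b) $Y$ is binary and $\mu$ is logistic, $\mathbf Z\sim\nu$ is independent of $\mathbf X$, and $\beta_0^\top\mathbf Z$ has infinite support.

The normal model with the identity mean function satisfies (C4) and (C5)(a). So do the Poisson, negative binomial and gamma models with the exponential mean function.

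Below, $c$ and $C$ are positive constants that do not depend on $n$, $d$, $\alpha_0$ or the design. We write $\|\cdot\|_\pi$ and $\|\cdot\|_P$ for the $L^2$ norms under $\pi$ and under the true law.

We use two facts about log-concave laws. First, if $q\ne0$ is a polynomial of degree at most $k$, then for $p\ge2$ and $\epsilon>0$,
$$(E_\pi|q|^p)^{1/p}\le Cp^k\|q\|_\pi,\qquad\pi(|q|\le\epsilon\|q\|_\pi)\le C\epsilon^{1/k},\tag{A.1}$$
where $C$ depends only on $k$ [1, 3]. Second, projections of $\pi$ onto one or two orthonormal directions are log-concave, with exponential tails and densities bounded by a constant [18].

### A.2. Polynomials that are small on parallel hyperplanes

Write a point of $R^d$ as $(u,x)$, where $u$ is its coordinate along $\alpha_0$. Let $f_U$ be the density of $U$ under $\pi$, and let $\pi_v=\pi(v,\cdot)/f_U(v)$. For a finite set $S\subset R$, put $Q_S(u)=\prod_{v\in S}(u-v)$.

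**Lemma A.1.** *Let $v_-<v_+$ be points of $I$, and let $A_\pm\subset R^{d-1}$ satisfy $a_\pm=\pi_{v_\pm}(A_\pm)>0$. There is a coupling $(X_-,X_+)$ of the laws $\pi_{v_\pm}$ conditioned on $A_\pm$ with the following property. For $0<t<1$ and $v=(1-t)v_-+tv_+$, the vector $(1-t)X_-+tX_+$ has a density at most $C\pi_v/\min(a_-,a_+)$.*

**Proof.** Let $p_0$ and $p_1$ be the two conditioned densities. Let $F$ be the Brenier map from $p_0$ to $p_1$. Put $X_+=F(X_-)$ and $F_t(x)=(1-t)x+tF(x)$.

By McCann [19], $F_t(X_-)$ has a density $p_t$, and for $0<t\le1$ and $p_0$-almost every $x$,
$$p_0(x)=p_t\{F_t(x)\}\det\{(1-t)\mathbf I+t\nabla F(x)\},$$
where $\nabla F(x)$ is symmetric and nonnegative definite. The determinant is at least $\{\det\nabla F(x)\}^t$. Using this and then the log-concavity of $\pi$, we get
$$p_t\{F_t(x)\}\le p_0(x)^{1-t}p_1\{F(x)\}^t\le\frac{\pi\{v,F_t(x)\}}{\{a_-f_U(v_-)\}^{1-t}\{a_+f_U(v_+)\}^t}.$$
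The claim follows because $c\le f_U\le C$ on $I$. ∎

**Lemma A.2.** *Let $I=[a,b]$ and $\gamma>0$. Let $S$ consist of $j\le\kappa$ points of $[a+2\gamma,b-2\gamma]$ that are at least $\gamma$ apart. For every polynomial $q$ on $R^d$ of degree at most $j$,*
$$\min_{\lambda\in R}\|q-\lambda Q_S(U)\|_\pi\le C\sum_{v\in S}E_\pi(|q|\mid U=v),$$
*where $C$ depends on $\gamma$ but not on $d$.*

**Proof.** Call the sum on the right $\Sigma$. Let $\lambda$ be a median of $q(b,x)/Q_S(b)$ under $\pi_b$. Fix $v_-\in[a,a+\gamma]$, take $v_+=b$, and set
$$A_-=\{x:q(v_-,x)/Q_S(v_-)>\lambda\},\qquad A_+=\{x:q(b,x)/Q_S(b)\le\lambda\}.$$
Then $a_+\ge1/2$. Suppose that $a_->0$, and take the coupling of Lemma A.1.

On the line through $(v_-,X_-)$ and $(b,X_+)$, the function $q$ is a polynomial $p(u)$ of degree at most $j$. By partial fractions,
$$\frac{p(u)}{Q_S(u)}=\text{const}+\sum_{v\in S}\frac{p(v)}{Q_S'(v)(u-v)}.$$
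Therefore
$$0<\frac{p(v_-)}{Q_S(v_-)}-\lambda\le\frac{p(v_-)}{Q_S(v_-)}-\frac{p(b)}{Q_S(b)}\le C\sum_{v\in S}|p(v)|.$$
By Lemma A.1, the right side has expectation at most $C\Sigma/a_-$. Multiplying by $a_-$ gives
$$E_\pi[\{q/Q_S(U)-\lambda\}_+\mid U=v_-]\le C\Sigma.$$
This also holds when $a_-=0$. Reversing the inequalities in $A_\pm$ bounds the negative part in the same way.

Put $q_1=q-\lambda Q_S(U)$ and $\mathcal E=\{a\le U\le a+\gamma\}$. Integrating over $v_-$ gives $E_\pi|q_1|1_{\mathcal E}\le C\Sigma$. The event $\mathcal E$ has probability at least $\gamma/C_0$. By (A.1), $|q_1|\ge c\|q_1\|_\pi$ on at least half of it. Hence $\|q_1\|_\pi\le C\Sigma$. ∎

Say that a polynomial $q$ is *$\delta$-close to $S$* if it has order $|S|$, satisfies $(2C_0)^{-1}\le\|q\|_\pi^2\le2C_0$, and satisfies $\|q-\lambda Q_S(U)\|_\pi\le\delta$ for some $\lambda$. For small $\delta$, this places $|\lambda|$ between two positive constants that depend only on $S$.

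**Lemma A.3.** *Let $S_0$ be a set of $k\le\kappa$ interior points of $I$, and let $\delta>0$. There is $s>0$ with the following property. Let $\omega\ge0$ satisfy*
$$E_\pi\omega(U)=1,\qquad E_\pi[\omega(U)(1+|U|)^{2\kappa}1\{\operatorname{dist}(U,S_0)>s\}]\le s.\tag{A.2}$$
*Suppose that for some $A>0$ and all polynomials $q$ of degree at most $\kappa$,*
$$\begin{gathered}(2C_0)^{-1}\|q\|_\pi^2\le P_nq^2\le2C_0\|q\|_\pi^2,\\ C_0^{-1}E_\pi\omega q^2-s\|q\|_\pi^2\le A^{-1}P_nWq^2\le C_0E_\pi\omega q^2+s\|q\|_\pi^2.\end{gathered}\tag{A.3}$$
*Then $\widehat q[W,|S|]$ is $\delta$-close to $S$ for some nonempty $S\subset S_0$.*

**Proof.** Take a small $\theta>0$ and let $s=\theta^{k+1}$. For $u\in S_0$, let $p_u=E_\pi\omega(U)1\{|U-u|\le s\}$. The largest $p_u$ is at least $(1-s)/k>\theta$. So one of the $k$ intervals $(\theta^{i+1},\theta^i]$, $1\le i\le k$, contains no $p_u$. For this $i$, let $S=\{u:p_u>\theta^i\}$.

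Split the expectation over the neighborhoods of $S$, the neighborhoods of $S_0\setminus S$, and the rest. This gives
$$E_\pi\omega Q_S(U)^2\le C(s^2+\theta^{i+1}+s)\le C\theta^{i+1}.$$
A multiple of $Q_S(U)$ is feasible in (3.1), and $c\le\|Q_S(U)\|_\pi\le C$. By (A.3), the minimizer $\widehat q$ therefore satisfies $E_\pi\omega\widehat q^{\,2}\le C\theta^{i+1}$.

Hence each $u\in S$ lies within $s$ of a point $v$ with
$$E_\pi(\widehat q^{\,2}\mid U=v)\le C\theta^{i+1}/p_u\le C\theta.$$
Let $S'$ be the set of these points. Lemma A.2 gives $\|\widehat q-\lambda Q_{S'}(U)\|_\pi\le C\sqrt\theta$ for some $\lambda$, and then $|\lambda|\le C$. Finally, $\|Q_{S'}(U)-Q_S(U)\|_\pi\le Cs$. Choose $\theta$ small enough. ∎

### A.3. Proofs of Theorem 1 and Proposition 1

**Lemma A.4.** *For every uniformly continuous $\Psi$ and $\delta>0$ there is $k$, independent of the design, such that*
$$|E\{w_k(Y,\mathbf Z)\mid\mathbf X\}-\Psi\{\eta_0(U)\}|\le\delta\quad\text{almost surely}.$$

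**Proof.** *Case (a).* Let $P_m$ be the law of $Y$ at predictor $m$. We first show that the functions $m\mapsto P_m(A)$, for bounded rational intervals $A$, span a dense subspace of $C[-2L,2L]$.

Suppose that a finite signed measure $\lambda$ annihilates them all. Then the entire function
$$y\mapsto\int\exp[y\xi(m)-\mathcal B\{\xi(m)\}]\,\lambda(dm)$$
vanishes on the support of $Y$. Under either alternative in (a), it vanishes at all large integers. Weierstrass's theorem in the variable $e^{\xi(m)}$ gives $\lambda=0$. Density follows from the Hahn–Banach theorem.

Now divide $[-1,1]^{d_2}$ into rational boxes so small that $\Psi(m-\beta_0^\top\mathbf z)$ varies by at most $\delta/2$ on each, for every $m$. Pick a point $\mathbf z_l$ in the $l$th box. On that box choose a step function of $y$ whose $P_m$-mean is uniformly within $\delta/2$ of $\Psi(m-\beta_0^\top\mathbf z_l)$. The resulting $w$ satisfies the bound conditionally on $(\mathbf X,\mathbf Z)$, and hence conditionally on $\mathbf X$.

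*Case (b).* For a box $A$, we have $E(Y1\{\mathbf Z\in A\}\mid\mathbf X)=\int_A\mu(t+\beta_0^\top\mathbf z)\,\nu(d\mathbf z)$ at $t=\eta_0(U)$. Suppose that a signed measure $\lambda$ on $[-L,L]$ annihilates all these functions of $t$. Then $s\mapsto\int\mu(t+s)\lambda(dt)$ vanishes on the support of $\beta_0^\top\mathbf Z$, which is bounded and infinite. Being real analytic, it vanishes identically.

For $s<-L$, expand $\mu(t+s)=\sum_{k\ge1}(-1)^{k-1}e^{k(t+s)}$. This gives $\int e^{kt}\lambda(dt)=0$ for all $k\ge1$, so $\lambda=0$. The span is again dense. ∎

**Lemma A.5.** *Let $W$ be a function of one observation, bounded by a constant. Under (4.1), uniformly over such $W$,*
$$\sup_{\deg q\le\kappa}|P_nWq^2-EWq^2|/\|q\|_\pi^2\to0\quad\text{in probability}.$$

**Proof.** Let the vector $\mathbf p(\mathbf x)$ list an $L^2(P)$-orthonormal basis of these polynomials. Its length is $N\le(d+1)^\kappa$. By (A.1) with $p=\log n$, we have $\|\mathbf p(\mathbf X)\|^2\le b:=CN\log^{2\kappa}n$ except with probability $n^{-2}$.

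Discarding that event changes $EWq^2$ by $O(n^{-1})\|q\|_\pi^2$, again by (A.1). The truncated matrices $W\mathbf p\mathbf p^\top$ have norm and matrix variance $O(b)$. The matrix Bernstein inequality [21] bounds the supremum by $O_P\{(b\log n/n_1)^{1/2}\}$, which tends to zero. ∎

**Proof of Theorem 1.** The size of $\mathcal A_0$ follows from the construction. For the rest we prove a claim by induction on $j$.

*Claim.* Let $S$ be a set of $j\le\kappa$ interior points of $I$, and let $\epsilon>0$. There is $\delta>0$ with the following property. Suppose that a polynomial $q$ of the tree is $\delta$-close to $S$. Then, with conditional probability tending to one, $q$ or one of its descendants contributes to $\mathcal A_0$ a vector within $\epsilon$ of $\pm\alpha_0$.

For $j=1$, (C1) shows that the gradient of $q$ is within $C\delta$ of $\lambda\alpha_0$. The claim follows because $|\lambda|\ge c$.

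Let $j\ge2$. The polynomial $Q_S$ has $j$ simple real roots. So $Q_S'$ has $j-1$ simple real roots, all interior to $I$. Let $v$ be one of them, and let $S_0$ be the set of multiple roots of $Q_S-Q_S(v)$. These are double roots, so $1\le|S_0|\le j/2$.

Apply the induction hypothesis to each nonempty subset of $S_0$, and let $\delta'$ be the smallest of the resulting tolerances. Let $s$ be given by Lemma A.3 for $S_0$ and $\delta'$. For a rational $h'>0$, put
$$\omega_0(u)=\Lambda[\lambda\{Q_S(u)-Q_S(v)\}/h'],\qquad A=E_\pi\omega_0(U),\qquad\omega=\omega_0/A.$$

For small $h'$, the support of $\omega_0$ consists of intervals of length $O(\sqrt{h'})$ around $S_0$, and intervals of length $O(h')$ around the simple real roots of $Q_S-Q_S(v)$. The double root at $v$ gives $A\ge c\sqrt{h'}$. Since $f_U\le C$, the simple roots contribute only $O(\sqrt{h'})$ to the second expectation in (A.2). Fix $h'$ so small that (A.2) holds.

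Choose a rational $\tau$ within $\delta$ of $\lambda Q_S(v)$. As $|\lambda|\le C$, a fixed finite set of values of $\tau$ suffices. So $(\tau,h')$ is among the first $K$ pairs for large $n$. The weight $W=\Lambda\{(q-\tau)/h'\}$ satisfies
$$|W-\omega_0(U)|\le\{|q-\lambda Q_S(U)|+\delta\}/h'.$$
By the Cauchy–Schwarz inequality and (A.1), $|E\{W-\omega_0(U)\}p^2|\le C(\delta/h')\|p\|_\pi^2$ for every polynomial $p$ of degree at most $\kappa$.

For small enough $\delta$, (C1) and Lemma A.5 now give (A.3) on the next batch, with probability tending to one. By Lemma A.3, a child of $q$ is $\delta'$-close to a nonempty subset of $S_0$. This proves the claim.

To start the tree, let $\delta'$ be the smallest tolerance that the claim assigns to a nonempty subset of $S_*$. Let $s$ be given by Lemma A.3 for $S_*$ and $\delta'$. By (2.3), we can choose $h'$ so that $\Psi(t)=\Lambda\{(t-t_*)/h'\}$ vanishes at $\eta_0(u)$ whenever $u\in\mathcal U$ and $\operatorname{dist}(u,S_*)>s$.

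By continuity and (C3), $A=E_\pi\Psi\{\eta_0(U)\}$ is bounded below by a positive constant $A_0$. The function $\omega=\Psi(\eta_0)/A$ satisfies (A.2). Choose $w_k$ by Lemma A.4 with tolerance $sA_0/(2C_0)$. For large $n$ we have $k\le K$, and Lemma A.5 gives (A.3) with probability tending to one. Lemma A.3 and the claim complete the proof, since $\epsilon$ is arbitrary. ∎

**Proof of Proposition 1.** Only the start of the tree changes. Put
$$\omega_0(u)=\int P_{\eta_0(u)+\beta_0^\top\mathbf z}(Y>k)\,\nu(d\mathbf z),\qquad A=E_\pi\omega_0(U).$$
By (C1), $E\,1\{Y>k\}q^2$ is within a factor $C_0$ of $E_\pi\omega_0q^2$. For fixed $k$, $A$ is bounded below.

By (2.3) there is $\gamma>0$ such that $\eta_0\le t_*-2\gamma$ at all points of $\mathcal U$ farther than $s$ from $S_*$. The event $\{\eta_0(U)\ge t_*-\gamma\}$ has probability bounded below. For $m'\ge m+\gamma$, (2.1) gives
$$P_m(Y>k)\le Ce^{-c\gamma k}P_{m'}(Y>k).$$
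Hence $\omega_0/A\le C_\gamma e^{-c\gamma k}$ at those points, and (A.2) holds for a large fixed $k$. The rest of the proof is unchanged. The proof of Theorem 2 below uses (C5) only through Theorem 1. ∎

### A.4. Proof of Theorem 2

By (C3), $\eta_0$ is not constant on $I$. So $|\eta_0'|\ge c$ on some fixed interval $I'\subset I$. Replacing $(\alpha_0,\eta_0(u))$ by $(-\alpha_0,\eta_0(-u))$ leaves the model unchanged, and we do so whenever convenient.

**Lemma A.6.** *For every unit vector $\alpha$, every $\beta$ and every measurable $\eta$,*
$$\operatorname{dist}(\alpha,\alpha_0)+\|\beta-\beta_0\|\le C\|\eta(\alpha^\top\mathbf X)+\beta^\top\mathbf Z-m_0\|_P.$$

**Proof.** By (C1) we may work under $\pi\otimes\nu$. Conditioning on $\mathbf X$ gives the bound for $\beta$.

For the index, write $U=S\cos\vartheta+V\sin\vartheta$, where $S=\alpha^\top\mathbf X$ and $V$ is the coordinate along a unit vector orthogonal to $\alpha$. We may assume $\sin\vartheta>0$. For a large fixed $t$, the event $\{U\in I',|S|\le t\}$ has probability at least $c$.

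Given $(S,\mathbf Z)$, the values of $V$ for which $U\in I'$ and the difference inside the norm is at most $\epsilon\sin\vartheta$ in size form a set of length $O(\epsilon)$. The density of $(S,V)$ is bounded. So for a small fixed $\epsilon$, the difference exceeds $\epsilon\sin\vartheta$ with probability at least $c/2$. Finally, $\operatorname{dist}(\alpha,\alpha_0)\le\sqrt2\sin\vartheta$. ∎

**Lemma A.7.** *Let $\mathcal A$ be a nonrandom list of at most $n$ unit vectors, one of which is within $r$ of $\pm\alpha_0$. With probability $1-O(1/n)$, the fit (3.2) satisfies*
$$\|\bar m-m_0\|_P\le C(r+n^{-2/5}\log^2n).$$

**Proof.** Take the coefficients $\gamma_k=\eta_0(kh)\chi(kh/R)$, where $\chi$ is a smooth cutoff equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. For large $n$ they define a member of $\mathcal H_n$ that is within $Ch^2$ of $\eta_0$ on $[-R/3,R/3]$. So some candidate in (3.2) is within $C(r+n^{-2/5})$ of $m_0$ in $\|\cdot\|_P$.

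For a candidate $m$, put $l_m=\ell(m_0,Y)-\ell(m,Y)$. By (C4), $El_m$ is within constant factors of $\|m-m_0\|_P^2$. Also $|l_m-l_{m'}|\le C(1+|Y|)|m-m'|$, and $Y$ has uniformly exponential conditional tails. Bernstein's inequality gives
$$|P_nl_m-El_m|\le El_m/2+Cx/n_1$$
except with probability $2e^{-x}$.

The candidates have a $1/n$-net in the supremum norm with at most $\exp(Cn^{1/5}\log^3n)$ elements. Take a union bound over the net with $x$ a large multiple of $n^{1/5}\log^3n$. Then compare the maximizer with the candidate above. ∎

For the update, let a tilde denote subtraction of the $\rho(\bar m)$-weighted mean within each cell. Put
$$\widehat{\mathbf D}=P_n\rho(\bar m)\widetilde{\mathbf G}\widetilde{\mathbf G}^\top,\qquad\varepsilon=\frac{Y-\mu(m_0)}{\mu'(\bar m)},\qquad\Delta_0=(\mathbf J^\top\alpha_0,\ \beta_0-\bar\beta).$$

**Lemma A.8.** *Let the fit be nonrandom, with $\bar\alpha^\top\alpha_0\ge0$ and $\|\bar m-m_0\|_P\le r$. Assume that $r\ge n^{-1/2}$ and that $r$ is below a small constant. Let the batch have size $n'\ge n_1$. For large $n$ there is an event $\Omega$ of probability at least $1-1/n$ on which $\widehat{\mathbf D}\succeq c\mathbf I$, and*
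$$E(\|\alpha^+-\alpha_0\|+\|\beta^+-\beta_0\|)1_\Omega\le C(r^{1.3}+\sqrt{d/n'}).\tag{A.4}$$
*If $d$ is fixed, then*
$$\widehat\Delta-\Delta_0=\widehat{\mathbf D}^{-1}P_n\rho(\bar m)\widetilde{\mathbf G}\varepsilon+O_P(r^{1.3}\log n).\tag{A.5}$$

**Proof.** *Step 1: the derivative of the link.* By Lemma A.6, $\|\bar\alpha-\alpha_0\|+\|\bar\beta-\beta_0\|\le Cr$. So $f=\eta_0-\bar\eta$ satisfies $\|f(\bar U)\|_P\le Cr$, while $f'$ and $f''$ are bounded.

On any interval $A$ of length at least $\delta$, the standard interpolation inequality gives
$$\int_Af'^2\le C\Big(\delta^{-2}\int_Af^2+\delta^2|A|\Big).$$
On a shorter interval the left side is at most $C\delta$. The density of $\bar U$ under $\pi$ is bounded, and its superlevel sets are intervals. Integrate the two bounds over these sets and take $\delta=r^{2/3}$. This gives
$$Ef'(\bar U)^2\le Cr^{2/3}.\tag{A.6}$$

*Step 2: the information matrix.* We show that for every unit vector $\mathbf a=(\mathbf v,\mathbf b)$ and every measurable $F$,
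$$P\{|\mathbf a^\top\mathbf G-F(\bar U)|\ge c\}\ge c.\tag{A.7}$$
Work under $\pi\otimes\nu$. If $\|\mathbf b\|\ge1/2$, condition on $\mathbf X$ and use that $\mathbf b^\top\mathbf Z$ is bounded and has variance at least $c$.

Otherwise $\|\mathbf v\|\ge1/2$. For small $r$, (A.6) shows that the event $\{\bar U\in I',\ |\bar\eta'(\bar U)|\ge c\}$ has probability at least $c$. The density of $(\bar U,\mathbf v^\top\mathbf J^\top\mathbf X)$ is bounded. So the part of this event on which $|\mathbf a^\top\mathbf G-F(\bar U)|\le\epsilon$ has probability $O(\epsilon)$. This proves (A.7).

When $F$ is constant on cells, the events in (A.7) form a class of Vapnik–Chervonenkis dimension $O(d+\sqrt n\log^2n)=o(n')$. Their frequencies therefore converge uniformly, outside an event of probability $1/n$. Since
$$\mathbf a^\top\widehat{\mathbf D}\mathbf a=\min_FP_n\rho(\bar m)\{\mathbf a^\top\mathbf G-F(\bar U)\}^2,\tag{A.8}$$
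we obtain $\widehat{\mathbf D}\succeq c\mathbf I$ on an event $\Omega$ determined by the covariates.

*Step 3: the remainders.* Let $\bar u$ be a fixed point of the cell containing $\bar U$, and let $V=\alpha_0^\top\mathbf J\mathbf J^\top\mathbf X$. Then $e=\mathbf G^\top\Delta_0+f(\bar u)+R_1+R_2+\varepsilon$, where
$$R_1=\frac{\mu(m_0)-\mu(\bar m)}{\mu'(\bar m)}-(m_0-\bar m)+f(\bar U)-f(\bar u),\qquad R_2=\eta_0(U)-\eta_0(\bar U)-\bar\eta'(\bar U)V.$$
The cell indicators absorb $f(\bar u)$, so
$$\widehat\Delta-\Delta_0=\widehat{\mathbf D}^{-1}P_n\rho(\bar m)\widetilde{\mathbf G}(\varepsilon+R_1+R_2).$$

Given the covariates, the term in $\varepsilon$ has mean zero and, on $\Omega$, mean square at most $Cd/n'$.

Taylor's formula gives $R_2=f'(\bar U)V+O\{r^2|\bar U|+(U-\bar U)^2\}$. Hölder's inequality with exponents $10/9$ and $10$, together with (A.6), gives $\|R_2\|_P\le Cr^{1.3}$. On $\Omega$, the term in $R_2$ is at most $C(P_nR_2^2)^{1/2}$.

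The variable $R_1$ is bounded, and by (A.6),
$$E|R_1|\le C(r^2+n^{-1/2}r^{1/3}+n^{-1})\le Cr^{4/3}.$$
Moving the centering gives $P_n\rho\widetilde{\mathbf G}R_1=P_n\rho\mathbf G\widetilde R_1$, where $|\widetilde R_1|\le C$ and $P_n|\widetilde R_1|\le CP_n|R_1|$. So for any $t>0$,
$$\|P_n\rho\widetilde{\mathbf G}R_1\|\le C\Big\{tP_n|R_1|+\sup_{\|\mathbf a\|=1}P_n(|\mathbf a^\top\mathbf G|-t)_+\Big\}.$$
By symmetrization, the contraction inequality and the exponential tails of $\mathbf a^\top\mathbf G$, the supremum has expectation at most $C(e^{-ct}+\sqrt{d/n'})$. Take $t=C\log(1/r)$.

These three bounds give (A.4), because the normalization in (3.3) is Lipschitz and sends $\mathbf J^\top\alpha_0$ to $\alpha_0+O(r^2)$. For fixed $d$, take instead $t=\max_i\|\mathbf G_i\|=O_P(\log n)$. The supremum then vanishes, and (A.5) follows. ∎

**Proof of Theorem 2(i).** Let $\varrho=\log^2n\,(\sqrt{d/n}+n^{-2/5})$. By (4.1), $d/n\le\log^{-20}n$. Hence $\varrho=O(\log^{-8}n)$ and $\varrho^{1.3}=O(\sqrt{d/n})$.

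Fix a small $\epsilon>0$ and put $r_k=\max(\epsilon^{1.2^k},\varrho)$. For large $n$ we have $r_0=\epsilon$ and $r_T=\varrho$. By Theorem 1, $\mathcal A_0$ contains a vector within $r_0$ of $\pm\alpha_0$ with probability tending to one.

Suppose that the list entering round $k+1$ contains a vector within $r_k$ of $\pm\alpha_0$. By Lemma A.7, (A.4) and Markov's inequality, the output of that round is within $r_{k+1}$ of $\pm\alpha_0$, except with probability
$$C(r_k^{0.1}+\log^{-3/2}n).$$
The sum of these probabilities over $k<T$ is at most $C\epsilon^{0.1}+o(1)$. As $\epsilon$ is arbitrary, the last round starts within $\varrho$ of $\pm\alpha_0$ with probability tending to one. Lemma A.7 and (A.4), with $n'=n\{1-o(1)\}$, now give (i). ∎

**Proof of Theorem 2(ii).** Condition on the earlier batches, so that the last fit is nonrandom with $r=C\varrho$. The remainder in (A.5) is then $o_P(n^{-1/2})$. The update does not depend on the choice of $\mathbf J$. So we take $\mathbf J=\mathbf O\mathbf J_0$, where $\mathbf O$ is a rotation with $\mathbf O\alpha_0=\bar\alpha$ and $\mathbf O\to\mathbf I$.

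We show that $\widehat{\mathbf D}\to\mathbf D$ in probability. Put $\mathbf X'=\mathbf O^\top\mathbf X$, so that $\bar U=\alpha_0^\top\mathbf X'$. The law of $(\mathbf X',\mathbf Z)$ tends to that of $(\mathbf X,\mathbf Z)$ in total variation, because rotations act continuously on $L^1$. By (A.6), $\mathbf G-\mathbf G_0(\mathbf X',\mathbf Z)\to0$ in $L^2$. Also $\bar m-m_0(\mathbf X',\mathbf Z)\to0$ in $L^2$.

The square root of the minimum in (A.8) is Lipschitz in $\mathbf a^\top\mathbf G$ for the empirical $L^2$ norm. So at an arbitrarily small cost we may replace $\mathbf a^\top\mathbf G$ by $\mathbf a^\top\mathbf G_0(\mathbf X',\mathbf Z)$, truncated at a large fixed level. The minimum may then be restricted to functions $F$ bounded by that level.

Uniformly over such $F$, we may make three further replacements with error $o_P(1)$. We replace the weight by $\rho\{m_0(\mathbf X',\mathbf Z)\}$. We replace $P_n$ by its expectation, since there are $o(n)$ cells. We replace $\mathbf X'$ by $\mathbf X$, by convergence in total variation.

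Step functions on the shrinking cells approximate every square integrable function of $U$. Hence (A.8) tends to
$$\inf_FE\rho(m_0)\{\mathbf a^\top\mathbf G_0-F(U)\}^2=\mathbf a^\top\mathbf D\mathbf a.$$
In particular, $\mathbf D$ is nonsingular.

Given the covariates, the summands $\rho(\bar m_i)\widetilde{\mathbf G}_i\varepsilon_i$ in (A.5) are independent and centered. Their covariance matrices are $\rho(\bar m_i)\widetilde{\mathbf G}_i\widetilde{\mathbf G}_i^\top\{1+O(|\bar m_i-m_{0i}|)\}$, and $\max_i\|\widetilde{\mathbf G}_i\|=O_P(\log n)$. So their average covariance tends to $\mathbf D$, and Lyapunov's theorem gives $\sqrt n(\widehat\Delta-\Delta_0)\to N(\mathbf 0,\mathbf D^{-1})$. Finally, $\widehat\alpha-\alpha_0=\mathbf J(\widehat{\mathbf v}-\mathbf J^\top\alpha_0)+O_P(\varrho^2)$ and $\mathbf J\to\mathbf J_0$. ∎

### A.5. Proof of Theorem 3

Here $U\sim N(0,1)$, $\phi$ is its density, and $H_j$ are the orthonormal Hermite polynomials. Let $P_\alpha$ be the law of one observation with index $\alpha$. Let $P_0$ be the law with the same marginals under which $Y$, $\mathbf X$ and $\mathbf Z$ are independent. Put $\mathcal L_\alpha=dP_\alpha/dP_0$ and $\chi^2=E_0(\mathcal L_\alpha-1)^2$. The next lemma is a form of the lower bound in [8]. We prove it by the moment method of [2].

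**Lemma A.9.** *If $\chi^2<\infty$ and $E\{H_j(U)\mid Y\}=0$ for $1\le j<k$, then the link is $k$-hard.*

**Proof.** We have $\mathcal L_\alpha-1=\sum_{j\ge k}E\{H_j(U)\mid Y\}H_j(\alpha^\top\mathbf X)$. Hence
$$|E_0(\mathcal L_\alpha-1)(\mathcal L_{\alpha'}-1)|\le\chi^2|\alpha^\top\alpha'|^k.$$

Fix a query $\psi$. Put $p_0=E_0\psi$ and $g_\alpha=E_\alpha\psi-p_0=E_0(\mathcal L_\alpha-1)(\psi-p_0)$. Let $\alpha$ and $\alpha'$ be independent and uniform, and let $m$ be even. The Cauchy–Schwarz inequality in $L^2(P_0^{\otimes m})$ gives
$$Eg_\alpha^m\le\{p_0(1-p_0)\chi^2\}^{m/2}(E|\alpha^\top\alpha'|^{km})^{1/2},\qquad E|\alpha^\top\alpha'|^{km}\le(km/d)^{km/2}.$$
Therefore
$$P\{g_\alpha^2>p_0(1-p_0)/(2n)\}\le\{2n\chi^2(km/d)^{k/2}\}^{m/2}.$$
Take $m=2\lceil d^{\epsilon/k}\rceil$. For large $d$ the bound is at most $\exp(-2d^{\epsilon/k})$.

Outside this event, $p_0$ is a valid answer. Indeed, with $p=E_\alpha\psi$, we have $p_0(1-p_0)\le p(1-p)+|g_\alpha|$, and so $g_\alpha^2\le\max\{p(1-p),|g_\alpha|\}/n$.

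Let the oracle answer $p_0$ whenever that is valid. Take a union bound over the queries that the algorithm makes when it always receives this answer. With probability tending to one, its output equals a vector that is independent of $\alpha_0$. Such a vector is asymptotically orthogonal to $\alpha_0$. ∎

Below, $b(u)=\exp\{-1/(1-u^2)\}$ for $|u|<1$, and $b(u)=0$ otherwise.

**Proof of (i).** We thicken a Gaussian quadrature rule, an idea used in [8, 10]. For $0\le j<2\kappa$, define
$$F_j(\mathbf c,\mathbf w,s)=\sum_{l=1}^\kappa\frac{w_l}2\int_{-1}^1(c_l+sw_lt)^j\phi(c_l+sw_lt)\,dt.$$
At $s=0$, the equations $F_j=EU^j$ are solved by taking the $c_l$ to be the $\kappa$ Gauss–Hermite nodes, and $w_l\phi(c_l)$ to be their positive weights. In the variables $c_l$ and $w_l\phi(c_l)$, the Jacobian is a confluent Vandermonde matrix with columns scaled by positive numbers. It is therefore nonsingular.

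The implicit function theorem gives smooth solutions $c_l(s)$ and $w_l(s)$ near $s=0$. They are even in $s$, because $F_j$ is. The maps $x_l(s)=c_l(s)+sw_l(s)$ have positive derivative at zero. So for a small $s_0$ they map $[-s_0,s_0]$ diffeomorphically onto disjoint intervals.

For $0<s\le s_0$, the set $A_s=\bigcup_l(x_l(-s),x_l(s))$ satisfies $EU^j1\{U\in A_s\}=2sEU^j$ for $j<2\kappa$. Hence $EH_j(U)1\{U\in A_s\}=0$ for $1\le j<2\kappa$.

Define $\eta_0\{x_l(s)\}=\theta b(s/s_0)$ for $|s|\le s_0$, and $\eta_0=0$ elsewhere. This link is smooth, and it satisfies (C2) for small $\theta>0$. Its maximum is a level of multiplicity $\kappa$. Its nontrivial superlevel sets are the $A_s$. So $E\{H_j(U)\mid\eta_0(U)\}=0$, and therefore $E\{H_j(U)\mid Y\}=0$, for $1\le j<2\kappa$.

The marginal density of $Y$ is at least a constant times its density at predictor zero. Since $\xi(0)$ is an interior point of the natural parameter space, $\chi^2<\infty$ for small $\theta$. Lemma A.9 applies with $k=2\kappa$. ∎

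**Proof of (ii).** For $A>2$, let
$$f(u)=\sum_{l=0}^k(-1)^{k-l}\binom kl\frac{b(u-lA)}{\phi(u)}.$$
For a polynomial $p$, the expectation $Ef(U)p(U)$ is the integral of $b$ against the $k$th difference of $p$ with step $A$. It vanishes when $p$ has degree less than $k$.

Since $(\log b)''\le-2$, the last term of $f$ is strictly log-concave on its support and has a unique maximizer. For large $A$, its maximum exceeds the size of all the other terms.

Let $\eta_0=\operatorname{logit}(1/2+\theta f)$ for a small $\theta>0$. This link is smooth and compactly supported, satisfies (C2), and has a unique maximizer. Moreover $P(Y=1\mid U)=1/2+\theta f(U)$. So $\chi^2<\infty$ and $E\{H_j(U)\mid Y\}=0$ for $1\le j<k$. Lemma A.9 applies. ∎
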